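# The Limit Law of Array-RQMC Natural Actor-Critic on Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Array-RQMC reduces the variance of natural actor-critic by sorting $N$ parallel chains and advancing them with a scrambled Sobol' net. The available error bounds do not tell us which design choices matter. We determine the error asymptotically on finite Markov decision processes. If each of $T$ steps consumes $d$ uniforms, the error is asymptotically normal on the scale $(\log_2N)^{d/2}/(N\sqrt T)$, with an explicit covariance. For almost every model, this covariance is a model-independent factor times an unweighted sum of squared jumps. The factor is $1/24$ for $d=1$ and $5/768$ for $d=2$. It follows that the function used to sort the states typically changes the limiting covariance by a factor of at most two. The order in which the simulator lists $K$ successor states can change it by a factor of order $K^2$. With an exact critic and separate uniforms for action and transition, listing successors by value is optimal.

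## 1 Introduction

Natural actor-critic (NAC) obtains the natural policy gradient (Kakade, 2001) from a linear system whose entries are averages over simulated transitions (Peters et al., 2005). Randomized quasi-Monte Carlo (RQMC) can make such averages more accurate than independent sampling does (Arnold et al., 2022). The paper *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling*, cited below as ANAC, estimates the system by Array-RQMC. For finite models it states a mean squared error bound of order $(\log N)^{2d}/N^2$. It leaves the function that sorts the chains as an input to the algorithm.

The theory of Array-RQMC consists mostly of upper bounds. Lécot & Tuffin (2004) analyze a deterministic version for discrete state spaces. L'Ecuyer et al. (2008) prove variance $O(N^{-3/2})$ for a stratified version in one dimension. Gerber & Chopin (2015) prove mean squared error $o(N^{-1})$ in general dimension, and Du et al. (2026) give fixed-horizon rates for Metropolis–Hastings chains. Sorting rules and other variants have been compared experimentally (L'Ecuyer et al., 2018; Ho & Owen, 2026).

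More is known about a single randomized net. Loh (2003) proves asymptotic normality for smooth integrands and $(0,m,s)$-nets. Hickernell (1996) and Dick & Pillichshammer (2005) study the mean squared error of box indicators, averaged over the box. The closest limit theorem is that of Levin (2020). He shows that the discrepancy of a randomly shifted digital net in one uniformly random box is asymptotically normal. An array requires more, because its boxes are prescribed by the model, share faces, and move with the errors of earlier steps.

### 1.1 Our Contribution

We ask what the Array-RQMC error on a finite model converges to, and how the limit depends on the sort function.

- For every finite ergodic model, every $d$ and every sequence of horizons, the error under nested scrambling is asymptotically normal with an explicit, possibly degenerate, covariance (Theorem 6). Under a generic condition, the same holds for the matrix scramble used in ANAC.
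- For almost every model the covariance takes a simple form (Corollary 7, Lemma 8), which carries over to the NAC solution (Theorem 9). The exact order of the mean squared error is $(\log N)^d/(N^2T)$.
- The formula shows that the order of the states hardly matters, and it identifies the best order of the successors (Corollary 10).

To our knowledge, no sharp rate, variance constant or limit law was previously known for Array-RQMC with Sobol' points on finite chains.

## 2 Background

Consider a Markov decision process with states $\mathcal S=\{1,\dots,S\}$, $S\ge2$, numbered in the order in which the sort function arranges them. It has a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, reward $r$, discount factor $\gamma$ and initial law $\mu$. We fix a policy $\pi$ with state transition matrix $P_\pi$, and put $\mu_t=\mu P_\pi^t$.

**Assumption 1.** $P_\pi$ is irreducible and aperiodic, with stationary law $\mu_\infty$.

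For $t\le\infty$, let $\beta_t(s)=\sum_{s'\le s}\mu_t(s')$.

**Assumption 2.** In state $s$ the simulator returns $(a,s')=\Gamma_s(u)$, where $u\in[0,1)^d$ and $d\ge1$. For uniform $u$ this pair has law $\pi(a|s)P(s'|s,a)$. Each $\Gamma_s$ is constant on the half-open cells of a finite axis-parallel grid.

There are two standard examples. *Joint inversion* ($d=1$) lists the pairs $(a,s')$ and inverts their distribution function. *Two-stage inversion* ($d=2$) draws $a$ by inversion from $u_1$, and then $s'$ by inversion from $u_2$.

**Scrambling.** Identify $y\in[0,1)$ with its binary digits $y(1),y(2),\dots$. A scramble is a random map
$$(\Pi y)(k)=y(k)+B_k\big(y(1),\dots,y(k-1)\big)\pmod 2,$$
with independent $B_k$. In the *nested* scramble (Owen, 1995), $B_k$ is uniform among all Boolean functions. In the *affine* scramble, which is the left matrix scramble with digital shift (Matoušek, 1998), $B_k$ is uniform among affine functions. Different coordinates are scrambled independently.

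Both scrambles preserve the length of common prefixes. Each is distributed according to Haar measure on a compact group containing the digit shifts. In particular, $\Pi^{-1}$ has the same law as $\Pi$.

**The array.** Let $N=2^m$. The initial number of chains in state $s$ is deterministic and differs from $N\mu(s)$ by less than one. At each step we freshly scramble the first $N$ Sobol' points in dimension $d+1$, with coordinates numbered $0,\dots,d$. Chains are sorted by state, points are sorted by coordinate $0$, and equal ranks are matched. Each chain then passes coordinates $1,\dots,d$ of its point to the simulator.

The *breakpoints* at time $t$ in coordinate $0$ are the distinct values of $\beta_t$ in $(0,1)$. In coordinate $l\ge1$ they are the distinct interior grid values of the maps $\Gamma_s$.

**Assumption 3** (needed only for the affine scramble). For each $t\le\infty$ and each coordinate, the breakpoints are not dyadic rationals, and their digit sequences are affinely independent over $\mathbb F_2$.

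**Estimators.** For a vector- or matrix-valued function $\varphi$ of a transition, let
$$\widehat I(\varphi)=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\varphi(s_{i,t},a_{i,t},s_{i,t+1}).$$
Let $\psi(s,a)$ be the score of the policy and $\phi(s)$ the critic features. Put $\widehat\phi=(\psi,\phi)$ and $\widetilde\phi=(0,\phi)$. NAC solves the linear system with
$$\widehat\Xi=\widehat I\Big(\widehat\phi(s,a)\big(\widehat\phi(s,a)-\gamma\widetilde\phi(s')\big)^\top\Big),\qquad \widehat b=\widehat I\big(r\,\widehat\phi\big).$$
The first block $\widehat w$ of $\widehat\Xi^{-1}\widehat b$ estimates the natural gradient.

**Notation.** Constants $C$ do not depend on $m$, $t$ or $T$, and $v^{\otimes2}=vv^\top$. For a bounded sequence of matrices $\Sigma_m$, we write $X_m\approx\mathcal N(0,\Sigma_m)$ if two conditions hold: $\mathbb EX_m^{\otimes2}-\Sigma_m\to0$, and $X_m$ converges in law to $\mathcal N(0,\Sigma)$ along every subsequence on which $\Sigma_m\to\Sigma$. Adding a term that tends to zero in $L^2$ preserves this relation.

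## 3 Scrambled Sobol' Nets on Boxes

We first study one net. Let $\xi_i$, $0\le i<N$, be the Sobol' points and $u_i$ their scrambled images. The basic quantity is
$$Z(y)=\sum_{i<N}\prod_{l=0}^d\big(\mathbf 1\{u_{i,l}<y_l\}-y_l\big),\qquad y\in(0,1)^{d+1}.$$

### 3.1 The Dual Net

The Sobol' sequence uses distinct irreducible polynomials over $\mathbb F_2$,
$$p_0=x,\quad p_1=x+1,\quad p_2=x^2+x+1,\quad p_3=x^3+x+1,\ \dots$$
Let $\delta_l=\deg p_l$, $\Delta=\sum_{l=0}^d\delta_l$ and $\mathbf p^{\mathbf e}=\prod_lp_l^{e_l}$.

If $i=\sum_ni_n2^{n-1}$, then digit $k$ of $\xi_{i,l}$ is $\sum_nC_l(k,n)i_n \bmod 2$, where $C_l$ is the generating matrix. The row series $R_{l,k}=\sum_{n\ge1}C_l(k,n)x^{-n}$ satisfy
$$R_{l,(e-1)\delta_l+j}=g_{l,j}/p_l^{\,e}\qquad(e\ge1,\ 1\le j\le\delta_l),\tag{1}$$
where $g_{l,j}$ is a polynomial of degree $\delta_l-j$ (see Tezuka, 1995). For $l=0$ this says that $C_0$ is the identity. For $l\ge1$ it is the Sobol' recurrence: $R_{l,k}$ has degree $-k$, and $p_lR_{l,k}$ is a polynomial for $k\le\delta_l$ and equals $R_{l,k-\delta_l}$ otherwise.

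For a tuple $\mathbf h=(h_0,\dots,h_d)$ of finitely supported binary sequences, put $R(\mathbf h)=\sum_{l,k}h_l(k)R_{l,k}$. We say that $\mathbf h$ has *level* $\mathbf k\in\mathbb N_0^{d+1}$ if the last nonzero entry of each $h_l$ is at position $k_l+1$. With $|\mathbf k|=\sum_lk_l$, define
$$\mathcal D(\mathbf k)=\{\mathbf h\text{ of level }\mathbf k:\deg R(\mathbf h)<-m\},\qquad \omega(\mathbf k)=4^{m-|\mathbf k|}\,|\mathcal D(\mathbf k)|.$$

**Lemma 1.** *(a) The map $R$ is a linear bijection onto the proper fractions with denominators of the form $\mathbf p^{\mathbf e}$. The sum $\sum_{i<N}(-1)^{\mathbf h\cdot\xi_i}$ equals $N$ if $\deg R(\mathbf h)<-m$, and equals $0$ otherwise.*

*(b) Let $\mathbf h$ have level $\mathbf k$, and write $k_l+1=(e_l-1)\delta_l+j_l$ with $1\le j_l\le\delta_l$. Then $R(\mathbf h)=g/\mathbf p^{\mathbf e}$ in lowest terms. Moreover, $j_l$ is the position of the last nonzero coordinate, in the basis $(g_{l,j})_j$, of the residue*
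$$g\prod_{l'\ne l}p_{l'}^{-e_{l'}}\bmod p_l.\tag{2}$$

*(c) If $\mathbf h\in\mathcal D(\mathbf k)$, then $\deg g<|\mathbf k|-m+\Delta$. Consequently,*
$$\omega(\mathbf k)\le2^{\Delta+m-|\mathbf k|}\,\mathbf 1\{|\mathbf k|>m-\Delta\}.\tag{3}$$

*Proof.* By (1), the entries of $\mathbf h$ are the coordinates of the partial fraction expansion of $R(\mathbf h)$. This gives the bijection. The coefficient of $p_l^{-e_l}$ in that expansion is (2), which gives (b).

The linear form $(i_1,\dots,i_m)\mapsto\mathbf h\cdot\xi_i$ has as its coefficients those of $x^{-1},\dots,x^{-m}$ in $R(\mathbf h)$. This evaluates the sum in (a).

For (c), note that
$$\deg\mathbf p^{\mathbf e}=|\mathbf k|+\sum_l(\delta_l+1-j_l)\le|\mathbf k|+\Delta.\tag{4}$$
The level determines $\mathbf e$, so counting the possible $g\ne0$ gives (3). $\square$

### 3.2 The Variance of a Corner

Let $\tau(y)$ be the distance from $y$ to the nearest integer, and put $\tau_{\mathbf k}(y)=\prod_l(-1)^{y_l(k_l+1)}\tau(2^{k_l}y_l)$. Define
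$$\sigma_m^2(y)=m^{-d}\sum_{\mathbf k}\omega(\mathbf k)\,\tau_{\mathbf k}(y)^2.\tag{5}$$

**Lemma 2.** *(a) With $z_l=\Pi_l^{-1}y_l$, we have the orthogonal expansion*
$$Z(y)=\sum_{\mathbf k}2^{m-|\mathbf k|}\tau_{\mathbf k}(y)\sum_{\mathbf h\in\mathcal D(\mathbf k)}(-1)^{\mathbf h\cdot z}.\tag{6}$$
*Hence $\mathbb EZ(y)^2=m^d\sigma_m^2(y)\le Cm^d$. The terms with $|\mathbf k|>m+J$ contribute at most $\epsilon_Jm^d$ to this moment, where $\epsilon_J\to0$ as $J\to\infty$, uniformly in $m$ and $y$.*

*(b) For $y\in(0,1]^{d+1}$, the error $\#\{i:u_i\in[0,y)\}-N\prod_ly_l$ equals $Z(y)$ plus a term with second moment at most $Cm^{d-1}$. Here $Z(y)=0$ if some $y_l=1$.*

*(c) For all $y,y'$,*
$$|\sigma_m^2(y)-\sigma_m^2(y')|\le\frac Cm\sum_l\sum_{k\ge0}\min\{1,2^{m-k}\}\,\big|\tau(2^ky_l)-\tau(2^ky_l')\big|.\tag{7}$$
*In particular, the left side is $O(m^{-1}\log m)$ when $|y-y'|=O(m^d2^{-m})$.*

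*Proof.* (a) The Haar expansion of an interval indicator is
$$\mathbf 1\{u<y\}-y=\sum_{k\ge0}(-1)^{y(k+1)}\tau(2^ky)\,H_k(u,y).$$
Here $H_k(u,y)$ is $1$ if $u$ and $y$ share more than $k$ leading digits, $-1$ if they share exactly $k$, and $0$ otherwise. Scrambles preserve common prefixes, so
$$H_k(\Pi\xi,y)=H_k(\xi,z)=2^{-k}\sum_h(-1)^{h\cdot\xi+h\cdot z},$$
where $h$ ranges over the sequences whose last nonzero entry is at position $k+1$.

Multiply over coordinates, sum over points and apply Lemma 1(a) to obtain (6). The series converges in $L^2$ because each $u_i$ is uniform. Its terms are orthogonal because $z$ is uniform. By (3), the levels with $|\mathbf k|=m+j$ contribute at most $2^{\Delta-j}(m+j+1)^d$, and nothing if $j\le-\Delta$. Both bounds follow.

(b) Expand $\prod_l\big(y_l+(\mathbf 1\{u_{i,l}<y_l\}-y_l)\big)$. Apart from the constant term and $Z(y)$, we obtain bounded multiples of the analogues of $Z$ for proper subsets of the coordinates. The proof of (a), applied to those coordinates, bounds their second moments by $Cm^{d-1}$.

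(c) At most $(n-k+1)^{d-1}$ levels have $k_l=k$ and $|\mathbf k|=n$. So (3) gives
$$\sum_{\mathbf k:\,k_l=k}\omega(\mathbf k)\le Cm^{d-1}\min\{1,2^{m-k}\}.$$
Changing one factor of $\tau_{\mathbf k}^2$ at a time yields (7). The last claim follows because $\tau$ is bounded and 1-Lipschitz. $\square$

The variance (5) depends on the binary digits of $y$. The next result shows that this dependence almost always averages out. Since $\int_0^1\tau(2^ky)^2dy=1/12$, the mean of $\sigma_m^2$ over the cube is
$$c_m=12^{-d-1}m^{-d}\sum_{\mathbf k}\omega(\mathbf k).$$
We call $y$ *typical* if $\sigma_m^2(y)-c_m\to0$.

**Theorem 3.** *Almost every $y$ is typical, and $0<\liminf c_m\le\limsup c_m<\infty$. For $d\le3$ and any initial direction numbers,*
$$c_m\to\frac2{3\,d!}\prod_{l=0}^d\frac{2^{\delta_l}-2^{-\delta_l}}{6\delta_l}.\tag{8}$$
*This limit is $1/24$ for $d=1$, $5/768$ for $d=2$ and $35/36864$ for $d=3$.*

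*Proof.* By (7), flipping digit $n$ of $y_l$ changes $\sigma_m^2(y)$ by at most
$$\eta_n=\frac Cm\sum_{k<n}\min\{1,2^{m-k}\}\,2^{k-n}.$$
We have $\eta_n\le C/m$ and $\sum_n\eta_n\le C$, so $\sum_n\eta_n^2\le C/m$. By the bounded differences inequality, the set where $|\sigma_m^2-c_m|>\epsilon$ has measure at most $2e^{-\epsilon^2m/C}$. The Borel–Cantelli lemma gives the first claim.

By Lemma 1 and (4),
$$\sum_{\mathbf k}\omega(\mathbf k)=\sum_g\ \sum_{n>\deg g}4^{-n}\sum_{\substack{\mathbf e\ge1\\ \sum_l\delta_le_l=m+n}}\ \prod_l4^{\delta_l+1-j_l},\tag{9}$$
where $g$ runs over the polynomials coprime to all the $p_l$, and $j_l$ is determined by (2). Since $\delta_0=1$, the innermost sum has $(1+o(1))\,m^d/(d!\prod_l\delta_l)$ terms for fixed $n$. The term $g=1$, $n=1$ gives the lower bound on $c_m$. Lemma 2(a) gives the upper bound.

Now let $d\le3$. We have $j_0=j_1=1$. Replacing $(e_0,e_1)$ by $(e_0+1,e_1-1)$ multiplies the residues (2) at $p_2$ and $p_3$ by $(x+1)/x$. This element differs from $1$ in both $\mathbb F_4^*$ and $\mathbb F_8^*$. These groups have orders $3$ and $7$, so it generates their product. Hence the residues are asymptotically equidistributed in the innermost sum of (9).

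Exactly $2^{j-1}$ nonzero residues have $j_l=j$. The average of $4^{\delta_l+1-j_l}$ is therefore
$$\frac1{2^{\delta_l}-1}\sum_{j=1}^{\delta_l}2^{j-1}4^{\delta_l+1-j}=2^{\delta_l+1}.$$
The sum of $4^{-\deg g}$ over all nonzero polynomials is $2$. Removing the multiples of the $p_l$ gives
$$\sum_g\sum_{n>\deg g}4^{-n}=\frac23\prod_l(1-4^{-\delta_l}).$$
The innermost sum in (9) is at most $Cm^d(1+n)^d$, so dominated convergence applies. Multiplying the factors gives (8). $\square$

The value $1/24$ agrees with the known leading coefficient of the mean square discrepancy of randomized $(0,m,2)$-nets in base two (Dick & Pillichshammer, 2005).

**Remark 1.** Formula (5) also covers atypical points. A dyadic coordinate gives $\sigma_m^2(y)\to0$. A coordinate equal to $1/3$ or $2/3$, as in FrozenLake, has $\tau(2^ky_l)^2=1/9$ for all $k$. For almost every value of the other coordinates, the same proof then gives $\sigma_m^2(y)-\frac43c_m\to0$.

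### 3.3 Joint Normality

The signs in (6) are pairwise independent, but they satisfy relations of higher order. For example, $1+x^{2^n}+(x+1)^{2^n}=0$ for every $n$. These are the relations of Ledrappier's (1978) example, for which Cohen & Conze (2016) prove central limit theorems. We need to know that all such relations are rare. The proof uses differentiation and Frobenius descent, a standard method for unit equations in positive characteristic (Voloch, 1998; Masser, 2004).

**Lemma 4.** *For each $K\ge1$ there is a constant $C_K$ with the following property. For all nonzero $\alpha_1,\dots,\alpha_K\in\mathbb F_2(x)$ and all $n\ge0$, the equation*
$$\sum_{i=1}^K\alpha_i\mathbf p^{-\mathbf e_i}=1,\qquad\mathbf e_i\in\{0,\dots,2^n-1\}^{d+1},$$
*has at most $(n+2)^{C_K}$ solutions in which no nonempty subsum of the left side vanishes.*

*Proof.* Let $L_K(n)$ be the largest possible number of such solutions. Then $L_1(n)\le1$ and $L_K(0)\le1$. Let $K\ge2$ and $n\ge1$.

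Divide the solutions into $2^{K(d+1)}$ classes according to the parities of the exponents. Put $X_i=\alpha_i\mathbf p^{-\mathbf e_i}$. In characteristic two, the logarithmic derivative $\lambda_i=X_i'/X_i$ depends only on the class.

Suppose that all $\lambda_i$ vanish. Then every $X_i$ is a square. This happens in at most one class, because the $p_l$ are distinct irreducibles. Taking square roots gives an equation of the same form with exponents $\lfloor\mathbf e_i/2\rfloor$. This class therefore has at most $L_K(n-1)$ solutions.

In any other class, some $\lambda_i$ is nonzero, say $\lambda_K$. Differentiating the equation gives $\sum_i\lambda_iX_i=0$, and hence
$$\sum_{i<K}(1-\lambda_i/\lambda_K)X_i=1.$$
Choose a minimal set $I\subseteq\{1,\dots,K-1\}$ whose terms in this equation sum to $1$. It is nonempty and has no vanishing subsum. So, given $I$, there are at most $L_{|I|}(n)$ possibilities for $(\mathbf e_i)_{i\in I}$.

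The remaining unknowns satisfy $\sum_{i\notin I}X_i=1-\sum_{i\in I}X_i$. The right side is nonzero by hypothesis, so there are at most $L_{K-|I|}(n)$ possibilities for them. Altogether,
$$L_K(n)\le L_K(n-1)+2^{K(d+2)}\max_{K'<K}L_{K'}(n)^2.$$
Induction on $K$ completes the proof. $\square$

Call a finite family of points *$k_*$-separated* if, in each coordinate, their distinct values have distinct prefixes of length $k_*$. For the affine scramble, we also require these prefixes to be affinely independent. In either case, the digits beyond position $k_*$ of the preimages $\Pi_l^{-1}y_l$ of the distinct values are independent fair bits, independent of the earlier digits. This follows from the description of the functions $B_k$, applied to $\Pi^{-1}$.

**Theorem 5.** *Fix $k_*$. For each $m$, let $(y^c)_c$ be a $k_*$-separated family of distinct points of $(0,1)^{d+1}$, and let $(\lambda_c)_c$ be real numbers. Suppose that the size of the family and the $\lambda_c$ are bounded in $m$. Then*
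$$m^{-d/2}\sum_c\lambda_cZ(y^c)\approx\mathcal N\Big(0,\sum_c\lambda_c^2\,\sigma_m^2(y^c)\Big).$$

*Proof.* By the tail bound in Lemma 2(a), it suffices to prove this with (5) and (6) truncated to $|\mathbf k|\le m+J$, for each fixed $J$. The truncated variable is
$$X=m^{-d/2}\sum_c\sum_{\mathbf h\in\mathcal H}b_{c,\mathbf h}(-1)^{\mathbf h\cdot z^c},\qquad\mathcal H=\bigcup_{|\mathbf k|\le m+J}\mathcal D(\mathbf k).$$
By Lemma 1(c), the coefficients are bounded and $|\mathcal H|=O(m^d)$. Only $O(m^{d-1})$ elements of $\mathcal H$ have a prescribed level in a prescribed coordinate.

Expand $\mathbb EX^M$ as a sum over tuples $(c_i,\mathbf h_i)_{i\le M}$. Adding the same digit shift to all the $z^c$ preserves their joint law. So a tuple contributes only if $\sum_i\mathbf h_i=0$. Partition each such tuple into minimal blocks with sum zero. Every block has at least two elements, and a block of size two consists of equal elements.

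*Large blocks.* We count the blocks of size $K+1\ge3$. Write $R(\mathbf h_i)=g_i/\mathbf p^{\mathbf e_i}$. The $g_i$ have bounded degree and the exponents are $O(m)$. Fix the last element and all the $g_i$, which can be done in $O(m^d)$ ways. Dividing the relation by the last element gives an equation covered by Lemma 4, with $n=O(\log m)$. So there are $O(m^d\log^Cm)$ such blocks.

A tuple containing a large block has at most $(M-1)/2$ blocks. All such tuples together contribute $O(m^{-d/2}\log^Cm)$ to $\mathbb EX^M$. In particular, the odd moments tend to zero.

*Pairings.* The remaining tuples consist of $M/2$ pairs of equal elements. Discard those in which some level is below $k_*$, or in which two pairs have the same level in some coordinate. This changes the moment by $O(1/m)$. Each remaining tuple has a unique pairing.

Suppose that the two points $y^c,y^{c'}$ attached to some pair differ in coordinate $l$. Among all pairs with this property, take the one with the highest level $k_l$. Pairs whose points agree in coordinate $l$ cancel in that coordinate. So digit $k_l+1$ of $z_l^c$ occurs exactly once in the product of signs, and the expectation is zero.

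If instead $c=c'$ in every pair, the product of signs is $1$. For even $M$ we conclude that
$$\mathbb EX^M=(M-1)!!\,\Big(m^{-d}\sum_{c,\mathbf h}b_{c,\mathbf h}^2\Big)^{M/2}+o(1).$$
The expression in parentheses is the truncation of $\sum_c\lambda_c^2\sigma_m^2(y^c)$. The method of moments finishes the proof. $\square$

Thus distinct corners are asymptotically independent, even when they belong to the same box.

## 4 Natural Actor–Critic with Array-RQMC Sampling

### 4.1 Array-RQMC Analysis

A function $f$ on a unit cube that is constant on the half-open cells of a finite grid has a unique finite expansion
$$f=\sum_y[f]_y\,\mathbf 1_{[0,y)},$$
where the coordinates of $y$ lie in $(0,1]$. For interior $y$, the *jump* $[f]_y$ is the alternating sum of the values of $f$ on the cells that meet at $y$. We define the *corner energy*
$$\mathcal E(f)=\sum_{y\text{ interior}}[f]_y^{\otimes2}.$$
It is a quadratic counterpart of the Vitali variation $\sum_y|[f]_y|$, which is summed over the same points.

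Fix a vector-valued $\varphi$. Put $U_T=0$, and for $t<T$ define
$$F_t(s,a,s')=\varphi(s,a,s')+U_{t+1}(s'),\qquad U_t(s)=\int F_t\big(s,\Gamma_s(u)\big)\,du,$$
$$f_t(u_0,u)=F_t\big(s,\Gamma_s(u)\big)\quad\text{for }\beta_t(s-1)\le u_0<\beta_t(s).$$
For long runs, let $\bar\varphi(s)=\int\varphi(s,\Gamma_s(u))\,du$ and $U_\infty=\sum_{n\ge0}(P_\pi^n\bar\varphi-\mu_\infty\bar\varphi)$. Define $F_\infty$ and $f_\infty$ in the same way from $U_\infty$ and $\beta_\infty$.

By Assumption 1, the oscillation of $U_t$ is bounded uniformly in $t$ and $T$. Up to additive constants, $U_t\to U_\infty$ as $T-t\to\infty$.

**Theorem 6.** *Under Assumptions 1–3, for every sequence of horizons $T=T_m\ge1$,*
$$\frac{N\sqrt T}{m^{d/2}}\big(\widehat I(\varphi)-\mathbb E\widehat I(\varphi)\big)\approx\mathcal N(0,\Sigma_m),\qquad\Sigma_m=\frac1T\sum_{t<T}\ \sum_{y\text{ interior}}\sigma_m^2(y)\,[f_t]_y^{\otimes2}.$$
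*In particular, the covariance of $\widehat I(\varphi)$ is $O(m^d/(N^2T))$. Moreover, almost surely,*
$$|\widehat I(\varphi)-\mathbb E\widehat I(\varphi)|\le Cm^d/N.\tag{10}$$

*Proof.* By the Cramér–Wold device and polarization, we may take $\varphi$ to be scalar.

*Martingale decomposition.* Let $\mathcal F_t$ be the history before step $t$. Let $\widehat\beta_t(s)$ be the fraction of chains in states at most $s$ at time $t$. Define $\widehat f_t$ like $f_t$, with $\widehat\beta_t$ in place of $\beta_t$.

Coordinate $0$ of the net has one point in each interval $[i/N,(i+1)/N)$. So the chains in state $s$ receive exactly the points whose coordinate $0$ lies in $[\widehat\beta_t(s-1),\widehat\beta_t(s))$. Writing $u_i^t$ for the points used at step $t$, we get
$$D_t:=\sum_i\big(F_t(s_{i,t},a_{i,t},s_{i,t+1})-U_t(s_{i,t})\big)=\sum_i\widehat f_t(u_i^t)-N\int\widehat f_t.$$
Thus $\mathbb E[D_t\mid\mathcal F_t]=0$. The initial array is deterministic, so telescoping gives
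$$NT\big(\widehat I(\varphi)-\mathbb E\widehat I(\varphi)\big)=\sum_{t<T}D_t.\tag{11}$$

*Location of the breakpoints.* A scrambled Sobol' net is almost surely a net whose quality parameter is bounded in $m$ (Owen, 1995). The counting error of such a net in any box $[0,y)$ is at most $Cm^d$ (Niederreiter, 1992, Chapter 4). Hence $|D_t|\le Cm^d\operatorname{osc}(F_t)$, which proves (10).

Now apply the same telescoping up to time $t$ to the functions $P_\pi^{t-t'}\mathbf 1_{\{1,\dots,s\}}$, $t'\le t$. Their oscillations decay geometrically in $t-t'$. Including the initial rounding, we obtain
$$\sup_{t,s}|\widehat\beta_t(s)-\beta_t(s)|\le Cm^d/N\quad\text{almost surely}.\tag{12}$$

States with $\mu_t(s)=0$ contain no chains. The positive values of $\mu_t(s)$ are bounded away from zero, since $\mu_t\to\mu_\infty>0$. So for large $m$, the jumps of $\widehat f_t$ are those of $f_t$, displaced by at most $Cm^d/N$ in coordinate $0$.

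Their locations are $k_*$-separated for a fixed $k_*$. For the nested scramble this is immediate. For the affine scramble it follows from Assumption 3, the convergence $\beta_t\to\beta_\infty$, and the fact that prefixes are locally constant near a non-dyadic number.

*One step.* Let $v_t=\sum_y\sigma_m^2(y)[f_t]_y^2$, summed over interior $y$. This number is deterministic. By Lemma 2(b), $D_t$ equals $\sum_y[\widehat f_t]_yZ(y)$ up to a term with conditional second moment $O(m^{d-1})$. By Lemma 2(c) and (12), the displacement changes each $\sigma_m^2(y)$ by $O(m^{-1}\log m)$.

Theorem 5 therefore shows that, conditionally on $\mathcal F_t$,
$$m^{-d/2}D_t\approx\mathcal N(0,v_t)$$
along every sequence of times and of arrays satisfying (12). Since the sequence is arbitrary, the conditional variance and characteristic function are approximated uniformly over times and arrays. Convergence in law together with convergence of second moments also makes the squares uniformly integrable along every such sequence.

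*All steps.* Pass to a subsequence on which $\Sigma_m=T^{-1}\sum_tv_t$ converges and $T$ is either constant or tends to infinity. The convergence of the variance follows from (11) and orthogonality of the $D_t$.

If $T$ is constant, successive conditioning in the characteristic function gives the normal limit. If $T\to\infty$, uniform integrability gives the conditional Lindeberg condition for $D_t/(m^{d/2}\sqrt T)$. The sum of the conditional variances converges to a constant, so the martingale central limit theorem applies (Hall & Heyde, 1980, Chapter 3). $\square$

**Remark 2.** Squaring (10) gives the rate stated in Lemma 12 of ANAC. The proof there applies a variance bound for a whole net to a single summand, so we have not relied on it.

It matters that the net also drives the actions, as it does in that lemma. Suppose instead that actions are drawn independently and $s'=\Lambda(s,a,u)$. Conditioning on the net shows that each chain in state $s$ then adds, on average, at least $\int\operatorname{Var}_{a\sim\pi}F_t(s,a,\Lambda(s,a,u))\,du$ to the variance of $D_t$. Unless these terms vanish, the variance of $\widehat I(\varphi)$ is at least of order $1/(NT)$.

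We next simplify $\Sigma_m$. Call a model *typical* if every interior point $(\beta_t(s),y)$ is typical, where $t\le\infty$ and $y$ is a grid vertex of one of the maps $\Gamma_{s_0}$. We consider two regimes and put
$$\overline{\mathcal E}(\varphi)=\begin{cases}T^{-1}\sum_{t<T}\mathcal E(f_t)&\text{if }T\text{ is fixed},\\[2pt] \mathcal E(f_\infty)&\text{if }T/m\to\infty.\end{cases}$$

**Corollary 7.** *For a typical model, $\Sigma_m-c_m\overline{\mathcal E}(\varphi)\to0$ in both regimes and for every $\varphi$.*

*Proof.* For fixed $T$ this is the definition of typicality. Let $T/m\to\infty$. For a suitable $C$ and all $Cm\le t\le T-m$, we have $|\beta_t-\beta_\infty|\le2^{-m}$, and the jumps of $f_t$ converge uniformly to the corresponding jumps of $f_\infty$. Lemma 2(c) and typicality at $t=\infty$ handle these times. The other $O(m)$ times contribute $O(m/T)$. $\square$

**Lemma 8.** *For joint or two-stage inversion, Lebesgue-almost every $(\mu,\pi,P)$ is typical and satisfies Assumptions 1 and 3. Within each coordinate $l\ge1$, the interior cumulative probabilities are also pairwise distinct. These statements hold simultaneously for all orders of the states, actions and successors.*

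*Proof.* There are finitely many orders, so fix one. Draw $\mu$ and the rows of $\pi$ and $P$ independently and uniformly from their simplices. Almost surely $P_\pi$ is positive and invertible. The interior cumulative probabilities used by the simulator have a joint density, so they are distinct.

For finite $t$, the vector $(\beta_t(s))_{s<S}$ has a density given $(\pi,P)$, because $\mu\mapsto\mu P_\pi^t$ is invertible. The vector $(\beta_\infty(s))_{s<S}$ also has a density. Indeed, it is an analytic function of $(\pi,P)$ whose derivative has full rank where all rows of $P$ coincide, and hence almost everywhere. Dyadic values and affine relations between digit sequences are null events, so Assumption 3 holds.

A grid vertex $y$ of $\Gamma_{s_0}$ depends only on the parameters at $s_0$, and it has a density. By Theorem 3, it remains to show that $\beta_t(s)$, $s<S$, has a density given those parameters. For finite $t$ this was shown above.

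For $t=\infty$, it is a rational function of the other parameters with values in $(0,1)$. It tends to $0$ or $1$ when a state other than $s_0$ is made nearly absorbing. It is therefore nonconstant, and so has a density. $\square$

### 4.2 Analysis of Natural Actor-Critic

In either regime, $\mathbb E\widehat\Xi$ and $\mathbb E\widehat b$ converge to limits $\Xi$ and $b$. These are the population NAC quantities under the state law $\nu=T^{-1}\sum_{t<T}\mu_t$ or $\nu=\mu_\infty$, respectively. Assume that $\Xi$ is invertible. Put $\bar w=\Xi^{-1}b$ and $\bar w_m=(\mathbb E\widehat\Xi)^{-1}\mathbb E\widehat b$, and define
$$\varphi_*(s,a,s')=\Xi^{-1}\widehat\phi(s,a)\,\Big(r(s,a)+\gamma\widetilde\phi(s')^\top\bar w-\widehat\phi(s,a)^\top\bar w\Big).$$

**Theorem 9.** *Let Assumptions 1–3 hold for a typical model, in either regime. Then $\widehat\Xi$ is almost surely invertible for all large $m$, and*
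$$\frac{N\sqrt T}{m^{d/2}}\big(\widehat\Xi^{-1}\widehat b-\bar w_m\big)\approx\mathcal N\big(0,\,c_m\overline{\mathcal E}(\varphi_*)\big).$$
*Unless $\overline{\mathcal E}(\varphi_*)=0$, the mean squared error about $\bar w_m$ has exact order $(\log N)^d/(N^2T)$.*

*Proof.* By (10), $\|\widehat\Xi-\Xi\|$ is bounded by a deterministic sequence tending to zero. This gives invertibility, and we have
$$\widehat\Xi^{-1}\widehat b-\bar w_m=\widehat\Xi^{-1}\big[(\widehat b-\mathbb E\widehat b)-(\widehat\Xi-\mathbb E\widehat\Xi)\bar w_m\big].$$
On the right side, replace $\widehat\Xi^{-1}$ by $\Xi^{-1}$ and $\bar w_m$ by $\bar w$. By Theorem 6, this changes it by $o(m^{d/2}/(N\sqrt T))$ in $L^2$. The result is $\widehat I(\varphi_*)-\mathbb E\widehat I(\varphi_*)$. Now apply Theorem 6, Corollary 7 and the bounds on $c_m$ in Theorem 3. $\square$

No regularization of $\widehat\Xi$ is needed. When both corner energies are nonzero, the theorem also shows that two-stage inversion has a larger mean squared error than joint inversion, by a factor of order $\log N$.

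### 4.3 The Choice of Ordering

The functions $F_t$ depend on the law of the process but not on any ordering. Write $f_{t,s}(u)=F_t(s,\Gamma_s(u))$. If $\mu_t>0$, then
$$f_t=f_{t,S}+\sum_{s<S}\mathbf 1\{u_0<\beta_t(s)\}\,(f_{t,s}-f_{t,s+1}),$$
and therefore
$$\mathcal E(f_t)=\sum_{s<S}\mathcal E(f_{t,s}-f_{t,s+1}).\tag{13}$$
Minimizing the trace of (13) over sort functions is a shortest Hamiltonian path problem on the states. However, the jumps of neighboring states can cancel only if they occur at exactly the same point. For almost every model they do not.

Let $\kappa_s$ be the number of neighbors of $s$ in the list of states. It is $1$ for the first and last state and $2$ otherwise. Define $\kappa_a$ in the same way for the list of actions. Let $s_1',s_2',\dots$ be the list of successors that the simulator uses for $(s,a)$.

**Corollary 10.** *For two-stage inversion and almost every model, the following hold in both regimes.*

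*(a) For every $\varphi$,*
$$\mathcal E(f_t)=\sum_{s,a}\kappa_s\kappa_a\sum_k\big(F_t(s,a,s_{k+1}')-F_t(s,a,s_k')\big)^{\otimes2}.$$
*The limiting covariance thus depends on the sort function only through its first and last states. Any two sort functions give covariances within a factor of two in the positive semidefinite order.*

*(b) Suppose that $\Xi$ is invertible and $Q^\pi$ lies in the span of the features $\widehat\phi$, as it does for a tabular softmax policy with a tabular critic. Let $w$ be the natural gradient, and let $\iota(s,a)$ be the first block of $\Xi^{-1}\widehat\phi(s,a)$. Then*
$$\frac{N^2T}{(\log_2N)^2}\,\mathbb E(\widehat w-w)^{\otimes2}\to\frac{5\gamma^2}{768}\sum_{s,a}\kappa_s\kappa_a\,\iota(s,a)^{\otimes2}\sum_k\big(V^\pi(s_{k+1}')-V^\pi(s_k')\big)^2.\tag{14}$$
*Among all orders of the successors, listing them by increasing $V^\pi$ minimizes this matrix in the positive semidefinite order.*

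*Proof.* (a) The breakpoint between $s_k'$ and $s_{k+1}'$ produces one interior corner for each choice of an interior endpoint of the interval of $s$ and an interior endpoint of the interval of $a$. There are $\kappa_s\kappa_a$ such corners. By Lemma 8, no other transition breakpoint coincides with this one. So the jump at each of these corners is $\pm\big(F_t(s,a,s_{k+1}')-F_t(s,a,s_k')\big)$.

(b) Write $Q^\pi=\psi^\top w+\phi^\top v$. The score has mean zero in each state, so $V^\pi=\phi^\top v$ and $\psi^\top w$ is the advantage function. Hence $w$ is the natural gradient.

The residual of $(w,v)$ on a transition is $\gamma\big(V^\pi(s')-\mathbb E[V^\pi(s')\mid s,a]\big)$. It has conditional mean zero. It follows that $\bar w_m=\bar w=(w,v)$, and that all the functions $U_t$ associated with $\varphi_*$ vanish. Theorem 9, part (a) and (8) now give (14).

For the last claim, arrange the successor values on the real line. In any listing, each gap between adjacent values is crossed by at least one consecutive pair. The square of a sum of gaps is at least the sum of their squares. So the inner sum in (14) is at least the sum of the squared gaps, and the increasing order attains this bound. $\square$

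Under independent sampling, the corresponding asymptotic covariance is
$$\frac{\gamma^2}{NT}\sum_{s,a}\nu(s)\pi(a|s)\,\iota(s,a)^{\otimes2}\operatorname{Var}\big(V^\pi(s')\mid s,a\big).$$
Formula (14) differs from it in two ways besides the rate.

First, the visitation weights $\nu(s)\pi(a|s)$ are absent. Under independent sampling they partly offset the large values of $\iota(s,a)$ at rarely visited pairs. Under Array-RQMC they do not.

Second, the variance of the next value is replaced by a sum of squared increments along a list. For $K$ successors with values evenly spread over $[0,1]$, this sum is about $1/K$ in increasing order. It is about $K/4$ if the lower and upper halves are interleaved. The two lists define the same Markov decision process.

## 5 Conclusion

We have found the limit law of Array-RQMC with scrambled Sobol' points on finite Markov decision processes, and that of the natural actor-critic estimate built from it. Each corner of the simulator contributes an asymptotically independent Gaussian error. For almost every model, the variance of that error depends only on the size of the jump. The order of the successors can therefore matter far more than the order of the states.

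The results concern a fixed policy and a fixed finite model. The asymptotic parameter is $\log_2N$, so lower-order terms may be substantial at practical sample sizes, and we have not measured them. The results do not cover arrays with fewer chains than states. For $d\ge4$, the factor $c_m$ is explicit and bounded away from zero and infinity, but we have not shown that it converges.

## References

ANAC. *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling.* Manuscript.

S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. In *AISTATS*, 2022.

G. Cohen and J.-P. Conze. Almost mixing of all orders and CLT for some $\mathbb Z^d$-actions on subgroups of $\mathbb F_p^{\mathbb Z^d}$. arXiv preprint, 2016.

J. Dick and F. Pillichshammer. On the mean square weighted $L_2$ discrepancy of randomized digital $(t,m,s)$-nets over $\mathbb Z_2$. *Acta Arithmetica*, 117, 2005.

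J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis-Hastings. arXiv:2610.36431, 2026.

M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77, 2015.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

F. J. Hickernell. The mean square discrepancy of randomized nets. *ACM Transactions on Modeling and Computer Simulation*, 6, 1996.

V. N. P. Ho and A. B. Owen. Walk on spheres and Array-RQMC. arXiv:2605.12844, 2026.

S. M. Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, 2001.

C. Lécot and B. Tuffin. Quasi-Monte Carlo methods for estimating transient measures of discrete time Markov chains. In *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, 2004.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

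P. L'Ecuyer, D. Munger, C. Lécot, and B. Tuffin. Sorting methods and convergence rates for Array-RQMC: Some empirical comparisons. *Mathematics and Computers in Simulation*, 143, 2018.

F. Ledrappier. Un champ markovien peut être d'entropie nulle et mélangeant. *Comptes Rendus de l'Académie des Sciences de Paris*, 287, 1978.

M. B. Levin. Central limit theorem for $(t,s)$-sequences, I. arXiv preprint, 2020.

W.-L. Loh. On the asymptotic distribution of scrambled net quadrature. *Annals of Statistics*, 31, 2003.

D. Masser. Mixing and linear equations over groups in positive characteristic. *Israel Journal of Mathematics*, 142, 2004.

J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14, 1998.

H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods.* SIAM, 1992.

A. B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 1995.

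J. Peters, S. Vijayakumar, and S. Schaal. Natural actor-critic. In *ECML*, 2005.

S. Tezuka. *Uniform Random Numbers: Theory and Practice.* Kluwer, 1995.

J. F. Voloch. The equation $ax+by=1$ in characteristic $p$. *Journal of Number Theory*, 73, 1998.
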